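\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prp}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\FL}{\mathcal F_L}
\newcommand{\EN}{\mathcal E_N}
\newcommand{\bb}{\mathbf b}
\newcommand{\cc}{\mathbf c}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{^{\mathsf T}}

\title{The Cost of Dimension in\\ Robust Exact Differentiation and Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal estimation of the $k$-th derivative of a signal in $\RR^d$ is studied. The $m$-th derivative of the signal has a known Euclidean bound $L$, and the noise has an unknown Euclidean bound $N$. If the output is unrestricted, then the optimal accuracy of exact differentiators equals the scalar one for $k\ge m/2$ and exceeds it by less than $7\%$ otherwise, in every dimension. This changes when the derivative of order $j=m-k$ of the output is limited to $(1+\eps)L$. For every $d\ge2$, the optimal accuracy constant is then shown to be of order $\eps^{1-j-j/(2m)}$ as $\eps\to0$. In particular, the optimal noise gain of bounded output feedback for $m$ perturbed integrators is of order $\eps^{1/2-m}$. For the highest derivative, whose rate can be limited without such a divergence when $d=1$, the optimal error as $\eps\to0$ is
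\[
\frac{L}{\sin(\pi/(2m))}\Bigl(\frac{N}{L\sqrt{2\eps}}\Bigr)^{1/m},
\]
up to a factor between $1/2$ and $1$ that tends to $1$ as $d\to\infty$. For $m=1$ and every $\eps>0$, unit vector control is shown to be optimal among all causal controllers in the limit $d\to\infty$. The lower bounds for limited outputs hold even when $N$ is known.
\end{abstract}

\noindent\textbf{Keywords:} Differentiation, Multivariable sliding-mode control, Optimal worst-case accuracy

\section{Introduction}

Estimating derivatives from noisy measurements is a basic step in output-feedback control. In many applications the measured signal is a vector, such as the position of a vehicle, and the natural bounds on forces, disturbances, and noise are bounds on Euclidean norms. A scalar algorithm can be applied to each component, but its error and input bounds then grow with the square root of the dimension.

Sliding-mode differentiators \citep{levant1998,levant2003} recover the derivatives of a signal with bounded $m$-th derivative exactly when there is no noise, and they need no knowledge of the noise amplitude. Their accuracy is limited by Landau--Kolmogorov inequalities \citep{schoenberg1970,levant2017}. For scalar signals and $m=2$, \citet{seeber2023} prove that the least worst-case error of an exact differentiator is $2\sqrt{2NL}$, and they attain it with an adaptive finite difference. Tight bounds for scalar signals at arbitrary order are given in \citet{seeber2026}.

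The output of that finite difference may jump with the noise. Sliding-mode algorithms instead have a limited rate of change, and the same is true of any plant with a bounded actuator. It is desirable to keep this limit close to $L$. Doing so saves control effort, and it also improves the noise bound of the scalar super-twisting differentiator \citep{seeber2023b}. \citet{aldana2025} show, for scalar signals and $m=2$, that every rate limit above $L$ is compatible with optimal accuracy.

Multivariable algorithms, such as unit vector control \citep{gutman1979} and the multivariable super-twisting algorithm \citep{nagesh2014}, are well established, but no corresponding theory of optimal accuracy seems to be available. The closest work concerns pursuit games. \citet{rote2003} shows that an evader in the Euclidean plane, observed with bounded error, can get arbitrarily far from an equally fast pursuer. This corresponds to $m=1$ with a rate limit equal to $L$. Faster pursuers and distance-dependent errors are studied by \citet{klein2015}.

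The present paper treats vector-valued signals at arbitrary order and has two main results. Theorem~\ref{thm:free} shows that, with unrestricted output, the scalar optimum is retained in every dimension for $k\ge m/2$, and is retained within $7\%$ for $k<m/2$. Theorem~\ref{thm:main} concerns outputs whose derivative of order $m-k$ is limited to $(1+\eps)L$, which includes bounded output feedback. It determines the order of the optimal accuracy as $\eps\to0$, for every derivative and every dimension $d\ge2$. Compared to the scalar upper bound, the noise acts as if its amplitude were $N/\sqrt\eps$. For the highest derivative, the leading constant is found within a factor of two for all $d\ge2$, and exactly as $d\to\infty$. For $m=1$, the limit $d\to\infty$ is found for every $\eps$.

The reason for the difference is geometric. On a line, an output that lags far behind knows in which direction to move. In the plane, noise leaves this direction slightly uncertain, and the resulting loss of speed is quadratic in the angle. Accordingly, although all constraints are pointwise, the sharp constant comes from a least-squares problem. It is approached by an output that pursues a repeatedly restarted Kalman filter.

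Section~\ref{sec:problem} states the problem, and Section~\ref{sec:limits} proves the lower bounds. Sections~\ref{sec:free} and~\ref{sec:limited} construct differentiators with unrestricted and limited output, respectively. Section~\ref{sec:conclusion} concludes and lists the constants that remain undetermined.

\textbf{Notation:} $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product. For a scalar function $q$, $\|q\|$ is its norm in $L^2(-\infty,0)$. Rows and columns of matrices are numbered from zero, and $m\times m$ matrices act blockwise on $(\RR^d)^m$. The constants $K,K_0,K_1$ depend on $m$ only, and $K$ may change from line to line.

\section{Preliminaries and Problem Statement}
\label{sec:problem}

Throughout, $L>0$ and integers $d,m\ge1$ and $0\le k<m$ are given. The abbreviations
\[
n=m-1,\qquad j=m-k,\qquad \theta=\frac km,\qquad \tau=\Bigl(\frac NL\Bigr)^{1/m},\qquad \Lambda=\frac1{\sin(\pi/(2m))}
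\]
are used. Note that $L\tau^j=L^{\theta}N^{1-\theta}$.

\subsection{Differentiators and their accuracy}

Let $\FL$ be the set of functions $f:\RR_{\ge0}\to\RR^d$ whose $n$-th derivative is Lipschitz continuous with $|f^{(m)}|\le L$ a.e. Its subset $\FL^R$ is defined by $|f^{(i)}(0)|\le R$ for $0\le i\le n$. Let $\EN$ be the set of measurable $\eta:\RR_{\ge0}\to\RR^d$ with $|\eta(t)|\le N$ for all $t$.

A \emph{differentiator} maps each input $u\in\bigcup_{N\ge0}(\FL+\EN)$ to an estimate $y:\RR_{\ge0}\to\RR^d$ of $f^{(k)}$. It is always assumed to be causal, meaning that $y(t)$ depends only on the restriction of $u$ to $[0,t]$. Its worst-case error from time $t$ is
\[
M_N^R(t)=\sup\bigl\{|f^{(k)}(t')-y(t')| : t'\ge t,\ u=f+\eta,\ f\in\FL^R,\ \eta\in\EN\bigr\}.
\]

\begin{defin}
A differentiator has \emph{accuracy bound} $C$ if, for all $R\ge0$ and $\bar N>0$, there is a time $\mathcal T(R,\bar N)$ such that
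\begin{equation}\label{eq:acc}
M_N^R\bigl(\mathcal T(R,\bar N)\bigr)\le C L\tau^j\qquad\text{for all }N\in[0,\bar N].
\end{equation}
The infimum of the accuracy bounds of all differentiators is denoted by $C_k^d$.
\end{defin}

This is the global accuracy of \citet{seeber2023}, written for general $d$, $m$, and $k$. One and the same differentiator must satisfy \eqref{eq:acc} for all $N$. Taking $N=0$ shows that it is exact in finite time. It is called exact from the beginning if $M_0^R(t)=0$ for all $R\ge0$ and $t>0$.

\subsection{Limited outputs and bounded control}

\begin{defin}
Let $\eps>0$ and $\gamma=(1+\eps)L$. A differentiator is \emph{$\gamma$-limited} if, for every input, $y^{(j-1)}$ is Lipschitz continuous with $|y^{(j)}|\le\gamma$ a.e. It \emph{starts at rest} if always $y(0)=\dots=y^{(j-1)}(0)=0$. The infimum of the accuracy bounds of all $\gamma$-limited differentiators is denoted by $C_k^d(\eps)$.
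\end{defin}

For $k=n$, this is the requirement of a Lipschitz continuous output with constant $\gamma$. For $k=0$, it describes the output-feedback problem
\begin{equation}\label{eq:plant}
\sigma^{(m)}=v+w,\qquad |v|\le\gamma,\qquad |w|\le L,
\end{equation}
with control $v$, disturbance $w$, and measurement $\sigma+\eta$. To see this, let $y$ solve $y^{(m)}=-v$ from rest and put $f=\sigma+y$. Then $f\in\FL$ does not depend on the control, and $\sigma=f-y$. Since the controller knows $y$, measuring $\sigma+\eta$ is equivalent to measuring $u=f+\eta$. Causal controllers are thus identified with $\gamma$-limited differentiators starting at rest, and \eqref{eq:acc} reads $|\sigma|\le CN$.

\subsection{Two extremal problems on the half-line}

For $k\ge1$, let $\kappa$ be the Landau--Kolmogorov constant of the half-line. It is the supremum of $g^{(k)}(0)$ over all $g:(-\infty,0]\to\RR$ with $|g|\le1$ and $|g^{(m)}|\le1$. The next lemma is a form of the classical duality with the problem of \citet{stechkin1967}.

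\begin{lemma}\label{lem:formula}
Let $k\ge1$ and $\kappa'>\kappa$. There are finitely many nodes $s_i\in[0,\bar s]$ with weights $w_i\in\RR$, and numbers $a_0,b_0>0$ with $a_0+b_0=\kappa'$, such that
\begin{equation}\label{eq:formula}
\Bigl|T^{-k}\sum_iw_iu(t-Ts_i)-f^{(k)}(t)\Bigr|\le a(T)+b(T),\qquad a(T)=\frac{a_0N}{T^k},\quad b(T)=b_0LT^j,
\end{equation}
holds in every dimension, for all $u=f+\eta$ with $f\in\FL$, $\eta\in\EN$, and all $0<T\le t/\bar s$.
\end{lemma}

\begin{proof}
Take a dense sequence $(s_i)$ of distinct points in $\RR_{\ge0}$. For some finite initial segment of it, all scalar $g$ with bounded $m$-th derivative satisfy
\[
|g^{(k)}(0)|\le\kappa'\max\bigl\{\max_i|g(-s_i)|,\ \operatorname{ess\,sup}|g^{(m)}|\bigr\}.
\]
Otherwise, normalized counterexamples would have bounded derivatives at zero as soon as $m$ nodes are used. By the Arzel\`a--Ascoli theorem, a limit of them would contradict the definition of $\kappa$.

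The Hahn--Banach theorem now gives $g^{(k)}(0)=\sum_iw_ig(-s_i)+\phi(g^{(m)})$ with a functional $\phi$ on $L^\infty$ whose norm is at most $b_0=\kappa'-a_0$, where $a_0=\sum_i|w_i|$. Testing with $t^k$ shows $a_0>0$. Moreover $b_0>0$, because a derivative is not a combination of point values. Extend $f$ to negative times by its Taylor polynomial of degree $n$. Applying the identity to $g(\cdot)=\langle\xi,f(t+T\,\cdot)\rangle$ for all unit vectors $\xi$, and adding the effect of the noise, yields \eqref{eq:formula}.
\end{proof}

The second problem is quadratic; see \citet{gabushin1969} and \citet{kalyabin2005} for its general form. Let $A\in\RR^{m\times m}$ have ones on the superdiagonal and zeros elsewhere. Let $\cc$ and $\bb$ be the first and the last standard basis vector. The equation
\begin{equation}\label{eq:are}
AP+PA\tr+\bb\bb\tr-\vartheta^{-2m}P\cc\cc\tr P=0,\qquad \vartheta>0,
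\end{equation}
has a unique positive definite solution $P_\vartheta$. Substitution shows that $P_\vartheta=\vartheta DP_1D$ with $D=\operatorname{diag}(\vartheta^n,\dots,\vartheta,1)$. It is classical \citep{kwakernaak1972} that the characteristic polynomial of $A-P_1\cc\cc\tr$ is the Butterworth polynomial, that is, the monic Hurwitz polynomial $\chi$ with $\chi(\zeta)\chi(-\zeta)=1+(-1)^m\zeta^{2m}$.

\begin{lemma}\label{lem:riccati}
One has $\bb\tr P_\vartheta\bb=\Lambda\vartheta$. Moreover, there is a smooth $q_*:(-\infty,0]\to\RR$, decaying exponentially with all its derivatives, such that
\[
\|q_*\|^2=1,\qquad \|q_*^{(m)}\|^2=2m-1,\qquad q_*^{(n)}(0)=\sqrt{2m\Lambda}.
\]
\end{lemma}

\begin{proof}
It suffices to consider $\vartheta=1$. For $m=1$, $P_1=1=\Lambda$. For $m\ge2$, the entries $\ell_0,\dots,\ell_n$ of $P_1\cc$ are the coefficients in $\chi(\zeta)=\zeta^m+\sum_i\ell_i\zeta^{n-i}$. Hence $\ell_n=1$ and $\ell_{n-1}=\sum_{i=1}^m\sin\frac{(2i-1)\pi}{2m}=\Lambda$. Entry $(n-1,n)$ of \eqref{eq:are} gives $\bb\tr P_1\bb=\ell_{n-1}\ell_n=\Lambda$.

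For a decaying function $q$ and $x=(q,\dots,q^{(n)})\tr$, equation \eqref{eq:are} implies
\[
\tfrac{\mathrm d}{\mathrm dt}\,x\tr P_1^{-1}x=q^2+(q^{(m)})^2-(q^{(m)}-\bb\tr P_1^{-1}x)^2 .
\]
Since $(\bb\tr x)^2\le\Lambda\,x\tr P_1^{-1}x$, integration yields
\begin{equation}\label{eq:l2}
q^{(n)}(0)^2\le\Lambda\bigl(\|q\|^2+\|q^{(m)}\|^2\bigr).
\end{equation}
Equality holds for the solution of $\dot x=(A+\bb\bb\tr P_1^{-1})x$ with $x(0)=P_1\bb$. This solution decays as $t\to-\infty$, because $A+\bb\bb\tr P_1^{-1}=-P_1(A-P_1\cc\cc\tr)\tr P_1^{-1}$. Normalize it to $\|q_*\|=1$. Applying \eqref{eq:l2} to $q_*(\omega t)$ shows that $\omega^{1-2m}+\omega\|q_*^{(m)}\|^2$ is minimal at $\omega=1$. Thus $\|q_*^{(m)}\|^2=2m-1$, and equality in \eqref{eq:l2} gives the value of $q_*^{(n)}(0)$.
\end{proof}

\section{Performance Limits}
\label{sec:limits}

\subsection{Lower bound for exact differentiators}

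The scalar bound of \citet{seeber2023,seeber2026} persists in every dimension. Its short proof is recalled.

\begin{prp}\label{prop:scalar}
For $k\ge1$, one has $C_k^d\ge2^\theta\kappa$.
\end{prp}

\begin{proof}
Take a function that nearly attains $\kappa$. Its intermediate derivatives are bounded, so multiplying it by a slowly varying cutoff and by a factor close to one makes its support compact with arbitrarily small loss. Rescale it, shift it, and multiply it by a unit vector. For any $N>0$ and arbitrarily large $t$, this gives $g\in\mathcal F_{2L}^0$ with $|g|\le N$ on $[0,t]$ and $|g^{(k)}(t)|$ as close to $2^\theta\kappa L\tau^j$ as desired. By exactness, the input $g/2$ produces the output $g^{(k)}(t)/2$ at time $t$. On $[0,t]$, the same input arises from $f=-g/2$ and $\eta=g$, and the error is then $|g^{(k)}(t)|$.
\end{proof}

\subsection{Worst-case signals for limited differentiators}

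The following lemma is the source of all remaining lower bounds. It uses a signal whose $m$-th derivative turns by a small random angle in every time step. Each turn is begun $J$ steps early, and the noise conceals it during these steps. The $J$ concealed turns are mutually orthogonal, so that pointwise constraints become sums of squares. For $J=1$, this is a randomized higher-order version of the zigzag idea of \citet{rote2003}. Hiding information in orthogonal directions is familiar from \citet{nemirovski1983}.

\begin{lemma}\label{lem:turn}
Let $1\le J<d$, $h,\alpha>0$, and $\beta\in[0,L]$. Let $p:\RR\to\RR$ have a Lipschitz continuous $n$-th derivative, vanish on $(-\infty,-Jh]$, and be a polynomial of degree at most $n$ on $[0,\infty)$. Suppose that, for a.e.\ $t\in[0,h)$,
\begin{equation}\label{eq:admissible}
\sum_{l=1}^Jp(t-lh)^2\le N^2,\qquad \beta^2+\sum_{l=1}^Jp^{(m)}(t-lh)^2\le L^2 .
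\end{equation}
Put $c=e^{-\alpha h}$, $s=\sqrt{1-c^2}$, and
\[
G=s\sum_{l=0}^\infty c^l\,p^{(k)}(lh)-\frac{\gamma-\beta}{\alpha^j}.
\]
Then every $\gamma$-limited differentiator satisfies, for all $t\ge0$,
\begin{equation}\label{eq:turn}
M_N^0(t)^2\ge\max\{G,0\}^2+\sum_{l=1}^Jp^{(k)}(-lh)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\varsigma_1,\varsigma_2,\dots$ be independent symmetric random signs, and let $\mathcal G_i$ be generated by the first $i$ of them. Fix orthonormal vectors $v_0,\dots$ and $e_1,\dots,e_J$ in the sense that $v_0,e_1,\dots,e_J$ is an orthonormal system in $\RR^d$. Set $\xi_l=\varsigma_le_l$ for $1\le l\le J$, and recursively
\[
v_{i+1}=c\,v_i+s\,\xi_{i+1},\qquad \xi_{i+J+1}=\varsigma_{i+J+1}\,(c\,\xi_{i+1}-s\,v_i),\qquad i\ge0 .
\]
By induction, $v_i,\xi_{i+1},\dots,\xi_{i+J}$ are orthonormal for every $i$. Each $\xi_l$ is $\varsigma_l$ times a $\mathcal G_{l-1}$-measurable vector. Hence $\EE[\xi_l\mid\mathcal G_{l-1}]=0$ and
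\begin{equation}\label{eq:cond}
\EE[v_I\mid\mathcal G_i]=c^{I-i}v_i\qquad\text{for }i\le I .
\end{equation}

Let $f_0$ start at rest and satisfy $f_0^{(m)}=\beta v_i$ on $[ih,(i+1)h)$. For $t$ in that interval, define
\[
f(t)=f_0(t)+\sum_{l\ge J}p(t-lh)\,\xi_l,\qquad \eta(t)=-\sum_{l\ge J,\ l>i}p(t-lh)\,\xi_l .
\]
Only indices $i<l\le i+J$ contribute to $\eta(t)$ and to $f^{(m)}(t)-\beta v_i$. Orthonormality and \eqref{eq:admissible} therefore give $f\in\FL^0$ and $\eta\in\EN$ for every realization. The input $u=f+\eta$ on $[0,(i+1)h)$ depends only on the first $i$ signs. By causality, so does $y$.

Let $Y$ be the Taylor polynomial of degree $j-1$ of $y$ at zero, which is deterministic. For an integer $I\ge J$, the error $E=f^{(k)}(Ih)-y(Ih)$ is
\[
E=\sum_{l\ge J}p^{(k)}\bigl((I-l)h\bigr)\xi_l+\sum_{i=0}^{I-1}\int_{ih}^{(i+1)h}\frac{(Ih-t)^{j-1}}{(j-1)!}\bigl(\beta v_i-y^{(j)}(t)\bigr)\,\mathrm dt-Y(Ih).
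\]
By \eqref{eq:cond} and $\langle\xi_l,v_l\rangle=s$, the expectation $\EE\langle\xi_l,v_I\rangle$ equals $sc^{I-l}$ for $l\le I$. It is zero for $l>I$. The $i$-th integral is $\mathcal G_i$-measurable, with $\langle\beta v_i-y^{(j)},v_i\rangle\ge\beta-\gamma$ and $c^{I-i}\le e^{-\alpha(Ih-t)}$ on its domain. Consequently,
\[
\EE\langle E,v_I\rangle\ge s\sum_{l=0}^{I-J}c^lp^{(k)}(lh)-\frac{\gamma-\beta}{\alpha^j}-c^I|Y(Ih)|,
\]
and the right-hand side tends to $G$ as $I\to\infty$. The vectors $\xi_l$ are martingale differences of unit length, so also $\EE\langle E,\xi_{I+l}\rangle=p^{(k)}(-lh)$ for $1\le l\le J$. The inequalities of Bessel and Jensen give
\[
\EE|E|^2\ge\bigl(\EE\langle E,v_I\rangle\bigr)^2+\sum_{l=1}^J\bigl(\EE\langle E,\xi_{I+l}\rangle\bigr)^2 .
\]
Since $|E|\le M_N^0(t)$ whenever $Ih\ge t$, the claim follows.
\end{proof}

\subsection{Lower bounds for limited differentiators}

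The next two propositions hold for each fixed $N>0$, every $t\ge0$, and every $\gamma$-limited differentiator. The differentiator need not be exact, and it may be designed with knowledge of $N$.

\begin{prp}\label{prop:plane}
If $d\ge2$ and $\eps\le1/8$, then $M_N^0(t)\ge\eps\,(8\eps)^{-j-j/(2m)}L\tau^j$.
\end{prp}

\begin{proof}
Use Lemma~\ref{lem:turn} with $J=1$, $c=1-4\eps$, $\beta=Lc$, $h=\tau s^{-1/m}$, and $\alpha=-(\ln c)/h$. Let $p^{(m)}=Ls$ on $(-h,0)$. Then \eqref{eq:admissible} holds, and
\[
s\sum_{l\ge0}c^lp^{(k)}(lh)=Ls^2\sum_{l\ge0}c^l\int_{lh}^{(l+1)h}\frac{t^{j-1}}{(j-1)!}\,\mathrm dt\ge\frac{Ls^2}{\alpha^j}.
\]
Hence $G\ge L\bigl(c(1-c)-\eps\bigr)\alpha^{-j}\ge L\eps\,\alpha^{-j}$. The claim follows from $\alpha h\le8\eps$ and $s^2\le8\eps$.
\end{proof}

\begin{prp}\label{prop:sharp}
Let $k=n$. For every $\mu\in(0,1)$ there is $d_0$, depending only on $m$ and $\mu$, such that the following statements are true.
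\begin{enumerate}[a)]
\item Suppose that $(2m-1)(\gamma^2-L^2)\le L^2$, and define
\[
\beta=\sqrt{L^2-(2m-1)(\gamma^2-L^2)},\qquad M_*=\Lambda\,\frac{\gamma+\beta}2\Bigl(\frac{N^2}{\gamma^2-L^2}\Bigr)^{1/(2m)} .
\]
Then $M_N^0(t)\ge M_*/2$ if $d\ge2$, and $M_N^0(t)\ge(1-\mu)M_*$ if $d\ge d_0$.
\item If $m=1$ and $d\ge d_0$, then $M_N^0(t)\ge(1-\mu)N\gamma/\sqrt{\gamma^2-L^2}$ for every $\gamma>L$.
\end{enumerate}
\end{prp}

\begin{proof}
For $k=n$, the function $p^{(n)}$ is constant on $[0,\infty)$, and $s/(1-c)=\sqrt{\coth(\alpha h/2)}\ge\sqrt{2/(\alpha h)}$. If $p^{(n)}(0)>0$, maximizing over $\alpha$ shows that one can achieve
\begin{equation}\label{eq:Gtop}
G\ge\frac{p^{(n)}(0)^2}{2h(\gamma-\beta)} .
\end{equation}
For a parameter $\omega>0$, let $\vartheta=(N/\omega)^{1/m}$ and $\beta^2=L^2-(2m-1)\omega^2$. Item a) corresponds to $\omega^2=\gamma^2-L^2$, for which $\gamma^2-\beta^2=2m\omega^2$ and $M_*=m\Lambda\vartheta\omega^2/(\gamma-\beta)$.

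For $d\ge2$, take $J=1$, $p^{(m)}=\sqrt{2m-1}\,\omega$ on $(-h,0)$, and $h=(m!)^{1/m}(2m-1)^{-x}\vartheta$ with $x=1/(2m)$. Then \eqref{eq:admissible} holds, and \eqref{eq:Gtop} gives
\[
G/M_*\ge(1-x)\,(m!)^{1/m}(2m-1)^{-x}\sin(\pi x).
\]
For $m=1$, this equals $1/2$. For $m\ge2$, Stirling's inequality bounds it from below by $(1-x)\pi^x\sin(\pi x)/(2ex)$. On $(0,1/4]$, one has $(1-x)\pi^x\ge0.99$ by log-concavity, and $\sin(\pi x)/x\ge2\sqrt2$. The bound thus exceeds $1/2$.

For large $d$, multiply $q_*$ from Lemma~\ref{lem:riccati} by a cutoff and by a factor slightly below one. This gives a smooth $q$, supported in some interval $[-T,0]$, with
\[
1-\mu<\|q\|^2<1,\qquad \|q^{(m)}\|^2<2m-1,\qquad q^{(n)}(0)>\sqrt{2m\Lambda(1-\mu)} .
\]
Choose $J$ so large that all Riemann sums of step $h_0=T/J$ for the two integrals satisfy the same inequalities, and let $d_0=J+1$. Put $h=\vartheta h_0$ and $p(t)=N\sqrt{h_0}\,q(t/\vartheta)$ for $t\le0$. Then \eqref{eq:admissible} holds, and \eqref{eq:Gtop} becomes
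\[
G\ge(1-\mu)\,\frac{m\Lambda\vartheta\omega^2}{\gamma-\beta}.
\]
This completes item a). For item b), use the same construction with $\omega=L\sqrt{\gamma^2-L^2}/\gamma$, so that $\beta=L^2/\gamma$. Then $G\ge(1-\mu)NL/\sqrt{\gamma^2-L^2}$, and the sum in \eqref{eq:turn} is at least $(1-\mu)N^2$. Adding the two contributions proves the claim.
\end{proof}

\section{Exact Differentiators with Unrestricted Output}
\label{sec:free}

\subsection{Proposed differentiator}

Let $k\ge1$. Choose $\kappa'>\kappa$, a formula as in Lemma~\ref{lem:formula}, and $r\in(0,1)$. Set $\lambda=1$ if $\theta\ge1/2$, and $\lambda=(\theta(2-\theta))^{-1/2}$ otherwise. At time $t>0$, consider for $i=0,1,\dots$ the scales, linear estimates, and closed balls
\[
T_i=\frac{r^it}{\bar s},\qquad y_i=T_i^{-k}\sum_lw_lu(t-T_is_l),\qquad \mathcal B_i=\{x\in\RR^d:|x-y_i|\le\lambda b(T_i)\}.
\]
None of these depends on $N$. Let $I$ be the least index for which $\mathcal B_0\cap\dots\cap\mathcal B_I$ is empty, and let $y(t)$ be the point of $\mathcal B_0\cap\dots\cap\mathcal B_{I-1}$ nearest to $y_I$. If there is no such index, set $I=\infty$ and let $y(t)$ be the unique common point of all balls. Finally, $y(0)=0$.

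\begin{theorem}\label{thm:free}
Let $1\le k<m$ and $d\ge1$. The differentiator above is exact from the beginning and has accuracy bound $r^{-j}(1+\lambda)^\theta\kappa'$. Consequently,
\[
C_k^d=2^\theta\kappa\quad\text{if }k\ge m/2,\qquad\quad 2^\theta\kappa\le C_k^d<1.07\cdot2^\theta\kappa\quad\text{if }k<m/2 .
\]
\end{theorem}

\begin{remark}
Intersecting confidence sets across scales is the adaptation principle of \citet{lepskii1990} and \citet{goldenshluger1997}, used here with known bias and unknown noise level. The geometric step in the proof is of Kirszbraun type. The threshold $k=m/2$ corresponds to the exponent $1/2$ in the theorem of \citet{minty1970} on extending H\"older maps into Hilbert space.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:free}}

Write $x=f^{(k)}(t)$, $y=y(t)$, and $\mathsf a_i=a(T_i)$, $\mathsf b_i=b(T_i)$. If $N=0$, then $x$ lies in all balls by \eqref{eq:formula}, so $y=x$.

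Let $N>0$, and let $T_*$ minimize $a(T)+(1+\lambda)b(T)$, with minimum value $E$. Then $T_*$ is a fixed multiple of $\tau$. Differentiation and the weighted inequality of arithmetic and geometric means give
\[
a(T_*)=(1-\theta)E,\qquad E=\Bigl(\frac{a_0N}{1-\theta}\Bigr)^{1-\theta}\Bigl(\frac{(1+\lambda)b_0L}{\theta}\Bigr)^{\theta}\le(1+\lambda)^\theta\kappa'L\tau^j .
\]
For $t\ge\bar sT_*$, let $i$ be the largest index with $T_i\ge T_*$, and distinguish two cases.

If $I>i$, then $y\in\mathcal B_i$, and hence $|y-x|\le\mathsf a_i+(1+\lambda)\mathsf b_i\le r^{-j}E$.

If $I\le i$, call $l\le I$ active if $|y-y_l|\ge\lambda\mathsf b_l$. The index $I$ is active. Some active $l$ satisfies $\langle y_l-y,x-y\rangle\le0$. Otherwise, a small step from $y$ towards $x$ would remain in $\mathcal B_0\cap\dots\cap\mathcal B_{I-1}$ and come closer to $y_I$. For this index, $T_l\ge T_*$ and
\[
|x-y|^2\le|x-y_l|^2-|y-y_l|^2\le(\mathsf a_l+\mathsf b_l)^2-\lambda^2\mathsf b_l^2 .
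\]
For $\theta\ge1/2$, the right-hand side is $\mathsf a_l^2+2\mathsf a_l\mathsf b_l$. The function $a^2+2ab$ is non-increasing in $T$ because $j\le k$, so this is at most its value at $T_*$, and hence at most $E^2$. For $\theta<1/2$, maximizing over $\mathsf b_l$ gives the bound
\[
\frac{\lambda^2}{\lambda^2-1}\,\mathsf a_l^2=\frac{\mathsf a_l^2}{(1-\theta)^2}\le E^2 .
\]

This proves the accuracy bound. Now let $r\to1$ and $\kappa'\to\kappa$, and use Proposition~\ref{prop:scalar}. For $\theta<1/2$, elementary calculus gives $\theta\lambda=\sqrt{\theta/(2-\theta)}\le\theta+0.135$. Therefore $((1+\lambda)/2)^\theta\le e^{\theta(\lambda-1)/2}\le e^{0.0675}<1.07$. \qed

\medskip
For later use, fix one such differentiator $z_i$ for each derivative order $1\le i\le n$, and let $z_0=u$. By the proof above, there is $K_0\ge1$ with
\begin{equation}\label{eq:z}
|z_i(t)-f^{(i)}(t)|\le K_0L\tau^{m-i}\qquad\text{for }0\le i\le n\text{ and }t>0,\ t\ge K_0\tau .
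\end{equation}
Since the output always lies in $\mathcal B_0$, these errors are moreover bounded for all $t\ge1$ and $N\le\bar N$ by a constant depending only on $m$, $L$, and $\bar N$.

\section{Exact Differentiators with Limited Output}
\label{sec:limited}

\subsection{Proposed differentiator}
\label{sec:algorithm}

Consider first $k=n$ and $\eps\le1$. The parameters are a tolerance $\mu\in(0,1/2]$, with $\delta=\mu^2/8$, and a smallest scale $S_0>0$. Let $y=0$ on $[0,1]$. From $t=1$ on, the differentiator runs in consecutive phases. A phase starting at $t_0$ proceeds as follows.
\begin{enumerate}[1.]
\item Choose the scale and the time constant
\[
S=\max\{S_0,\ |z_n(t_0)-y(t_0)|\},\qquad \vartheta=\frac{(1-\mu)S}{\gamma\Lambda}.
\]
\item Run the Kalman filter with state $\hat x=(\hat x_0,\dots,\hat x_n)\in(\RR^d)^m$ given by
\begin{align*}
\dot{\hat x}&=A\hat x+\vartheta^{-2m}P\cc\,(u-\hat x_0),&\hat x(t_0)&=(z_0,\dots,z_n)(t_0),\\
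\dot P&=AP+PA\tr+\bb\bb\tr-\vartheta^{-2m}P\cc\cc\tr P,&P(t_0)&=\delta P_\vartheta .
\end{align*}
\item Let $\dot y=\gamma(\hat x_n-y)/|\hat x_n-y|$ until the first time at which $y=\hat x_n$, called the \emph{capture}. Afterwards, hold $y$ constant.
\item At the inspection times $t_0+i\delta S/(2\gamma)$, $i\ge1$, end the phase if the capture has occurred, if $|z_n-y|>(1+2\delta)S$, or if $t-t_0\ge4S/(\mu\eps L)$.
\end{enumerate}
By the standard comparison property of Riccati equations, $P$ remains positive definite with $P\le P_\vartheta$. Every phase lasts at least $\delta S_0/(2\gamma)$. The output is therefore well defined, causal, and $\gamma$-limited. The noise amplitude is not used.

The smallest scale is removed by a compactness argument in Section~\ref{sec:upper}, and lower derivatives are added in Section~\ref{sec:lower}. Together with Section~\ref{sec:limits}, this leads to the main theorem, which is proven in Section~\ref{sec:proof}.

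\begin{theorem}\label{thm:main}
Let $m\ge1$, $0\le k<m$, $j=m-k$, and $\gamma=(1+\eps)L$.
\begin{enumerate}[a)]
\item There is $K$, depending only on $m$, such that for all $d\ge2$ and $\eps\in(0,1/8]$,
\[
K^{-1}\eps^{1-j-j/(2m)}\le C_k^d(\eps)\le K\eps^{1-j-j/(2m)} .
\]
In particular, the optimal noise gain for the plant \eqref{eq:plant} is of order $\eps^{1/2-m}$.
\item For every $d\ge2$, the lower and upper limits of $(2\eps)^{1/(2m)}C_{m-1}^d(\eps)$ as $\eps\to0$ lie in $[\Lambda/2,\Lambda]$. In the joint limit,
\[
\lim_{\eps\to0,\ d\to\infty}(2\eps)^{1/(2m)}\,C_{m-1}^d(\eps)=\frac1{\sin(\pi/(2m))}.
\]
\item If $m=1$, then for every $\eps>0$,
\[
\lim_{d\to\infty}C_0^d(\eps)=\frac{\gamma}{\sqrt{\gamma^2-L^2}} .
\]
In every dimension, each larger number is an accuracy bound of the unit vector law $\dot y=\gamma(u-y)/|u-y|$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with scalar signals]\label{rem:scalar}
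For $d=1$, the filter $\dot y=\gamma\operatorname{sign}(z_n-y)$, $y(0)=0$, as used by \citet{aldana2025}, reduces any error above $K_0L\tau$ at a rate of at least $\eps L$. Its accuracy bound $K_0$ is thus independent of $\eps$, and Proposition~\ref{prop:lower} below gives $C_k^1(\eps)\le K\eps^{1-j}$ for $\eps\le1$. The additional factor $\eps^{-j/(2m)}$ in item a) is hence caused by the passage from one to two dimensions.
\end{remark}

\begin{remark}[Tuning]
The homogeneous multivariable super-twisting differentiator has $|\dot y|\le\lambda_2L$, where $\lambda_2L$ is the gain of its unit vector term. By Proposition~\ref{prop:plane}, for $d\ge2$ its worst-case error is at least a constant times $(\lambda_2-1)^{-1/4}\sqrt{NL}$ as $\lambda_2\to1$, whatever its other gain is. The scalar practice of improving accuracy by moving $\lambda_2$ towards one eventually has the opposite effect.
\end{remark}

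\subsection{Properties of a phase}

Let $\bar x=(f,\dots,f^{(n)})$ and $e=\bar x-\hat x$, and define
\[
\rho=\bb\tr P\bb,\qquad W=\langle e,P^{-1}e\rangle,\qquad V=|\hat x_n-y|+\frac{\gamma\rho}2+\frac W{2\gamma}.
\]
The quantity $W$ is the usual energy of deterministic least-squares filtering \citep{mortensen1968}. The following lemma links it to the pointwise error.

\begin{lemma}\label{lem:lyap}
During each phase, $|f^{(n)}-\hat x_n|^2\le\rho W$ and $|f^{(n)}-y|\le V$. Before the capture,
\[
\dot V\le-\frac{\gamma^2-L^2-\vartheta^{-2m}N^2}{2\gamma}\qquad\text{a.e.}
\]
\end{lemma}

\begin{proof}
The first inequality is that of Cauchy and Schwarz. The second follows from $\sqrt{\rho W}\le\gamma\rho/2+W/(2\gamma)$.

Put $\nu=\vartheta^{-m}(u-\hat x_0)$ and $g=\vartheta^{-m}\bb\tr P\cc$. Since $\bb\tr A=0$, the filter equations give $\dot{\hat x}_n=g\nu$ and $\dot\rho=1-g^2$. Differentiating $W$ and completing squares yields
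\[
\dot W=|f^{(m)}|^2-|f^{(m)}-\bb\tr P^{-1}e|^2+\vartheta^{-2m}|\eta|^2-|\nu|^2 .
\]
Before the capture, $\frac{\mathrm d}{\mathrm dt}|\hat x_n-y|\le|g||\nu|-\gamma$. Therefore
\begin{align*}
\dot V&\le|g||\nu|-\gamma+\frac{\gamma(1-g^2)}2+\frac{L^2+\vartheta^{-2m}N^2-|\nu|^2}{2\gamma}\\
&=-\frac{\gamma^2-L^2-\vartheta^{-2m}N^2}{2\gamma}-\frac{(\gamma|g|-|\nu|)^2}{2\gamma}.\qedhere
\end{align*}
\end{proof}

With a sufficiently large constant $K_1\ge K_0$, fixed in the next proof, define the critical scale
\begin{equation}\label{eq:Sstar}
S_*(N)=L\tau\,\max\Bigl\{\frac{(1+\eps)\Lambda}{(1-\mu)^2}\,(2\eps)^{-1/(2m)},\ \frac{K_1}\delta\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:phase}
Let $N>0$ and $S_*=S_*(N)$. Consider a phase with scale $S$ that starts at $t_0\ge K_0\tau$, and let $S^+$ be the scale of the next phase.
\begin{enumerate}[a)]
\item Throughout the phase, $|f^{(n)}-y|\le(1+3\delta)S+\delta S_*$. Moreover, $S^+\le\max\{S_0,(1+3\delta)S+2\delta S_*\}$.
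\item If $S\ge S_*$, then $S^+\le\max\{S_0,(1-\delta)S\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:z} and \eqref{eq:Sstar}, $|z_n-f^{(n)}|\le\delta S_*$ from $t_0$ on. At $t_0$, and at every inspection that does not end the phase, $|z_n-y|\le(1+2\delta)S$. Until the next inspection, $f^{(n)}-y$ changes by at most $(\gamma+L)\delta S/(2\gamma)\le\delta S$. This proves item a).

Let $S\ge S_*$. Then $\vartheta\ge S/(2\gamma\Lambda)$, which is at least $\tau$ if $K_1\ge4\Lambda$. From \eqref{eq:z} and $P_\vartheta=\vartheta DP_1D$, it follows that
\[
\frac{W(t_0)}{2\gamma}\le\frac K{\gamma\delta\vartheta}\sum_{i=0}^n\frac{(L\tau^{m-i})^2}{\vartheta^{2(n-i)}}\le\frac{K(L\tau)^2}{\delta S}\le\frac{\delta S}2,
\]
where the last step uses $S\ge K_1L\tau/\delta$ with $K_1$ large. Lemma~\ref{lem:riccati} gives $\gamma\rho\le\gamma\Lambda\vartheta=(1-\mu)S$ during the phase, and $\gamma\rho(t_0)\le\delta S$. Hence $V(t_0)\le(1+\delta)S$.

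The first term in \eqref{eq:Sstar} implies $\vartheta\ge\tau(2\eps)^{-1/(2m)}/(1-\mu)$, and thus $\vartheta^{-2m}N^2\le2(1-\mu)\eps L^2$. Since $\gamma^2-L^2\ge2\eps L^2$ and $\gamma\le2L$, Lemma~\ref{lem:lyap} yields $\dot V\le-\mu\eps L/2$ before the capture. During that time, $|z_n-y|\le V+\delta S\le(1+2\delta)S$. Also, $V$ cannot remain positive for a duration of $4S/(\mu\eps L)$. So the phase does not end before the capture occurs.

At the capture, $W=\gamma(2V-\gamma\rho)$, and therefore
\[
|f^{(n)}-y|^2\le\gamma\rho\,\bigl(2(1+\delta)S-\gamma\rho\bigr)\le(1-\mu)(1+\mu+2\delta)S^2\le(1-6\delta)S^2 .
\]
The error at the capture is thus at most $(1-3\delta)S$. Waiting for the next inspection adds at most $\delta S$, and replacing $f^{(n)}$ by $z_n$ adds at most another $\delta S$. This proves item b).
\end{proof}

\subsection{Worst-case error upper bound}
\label{sec:upper}

The following lemma removes the smallest scale. It is the only step that makes the resulting exact differentiators non-explicit.

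\begin{lemma}\label{lem:compact}
Fix $C$ and a function $\mathcal T$. Suppose that, for each $N_0>0$, some $\gamma$-limited differentiator starting at rest satisfies \eqref{eq:acc} for all $R\ge0$ and $N_0\le N\le\bar N$. Then some $\gamma$-limited differentiator starting at rest has accuracy bound $C$.
\end{lemma}

\begin{proof}
The outputs with $|y^{(j)}|\le\gamma$ that start at rest form a compact set under locally uniform convergence. By Tychonoff's theorem, the set of all maps from inputs to such outputs is compact in the product topology. Causality and each inequality in \eqref{eq:acc} are closed conditions. The sets of differentiators described in the hypothesis are therefore compact, non-empty, and nested as $N_0$ decreases. An element of their intersection satisfies \eqref{eq:acc} for all $N\in(0,\bar N]$. It also does so for $N=0$, because $M_N^R$ is monotone in $N$.
\end{proof}

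\begin{prp}\label{prop:top}
Let $k=n$, $\eps\le1$, and $\mu\in(0,1/2]$. In every dimension, there is a $\gamma$-limited differentiator starting at rest with accuracy bound
\[
(1+10\delta)\max\Bigl\{\frac{(1+\eps)\Lambda}{(1-\mu)^2}\,(2\eps)^{-1/(2m)},\ \frac{K_1}\delta\Bigr\}.
\]
\end{prp}

\begin{proof}
Use the differentiator of Section~\ref{sec:algorithm} with $S_0=S_*(N_0)$. Let $f\in\FL^R$ and $N_0\le N\le\bar N$, so that $S_0\le S_*$. Below, ``bounded'' means bounded independently of $N_0$, $N$, $f$, and $\eta$, for given $R$ and $\bar N$.

Let $t_1=\max\{1,K_0(\bar N/L)^{1/m}\}$. On bounded subintervals of $[1,\infty)$, the difference $z_n-y$ is bounded. The duration of a phase is at most a fixed multiple of its scale. Hence the first phase that starts at or after $t_1$ has a bounded starting time and a bounded scale.

From then on, Lemma~\ref{lem:phase}b) shows that the scales decrease geometrically until one of them is at most $(1+5\delta)S_*$. The durations of these phases have a bounded sum. By both items of Lemma~\ref{lem:phase}, all later scales are at most $(1+5\delta)S_*$ as well. Since $\delta\le1/32$, the error then satisfies
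\[
|f^{(n)}-y|\le\bigl((1+3\delta)(1+5\delta)+\delta\bigr)S_*\le(1+10\delta)S_* .
\]
Lemma~\ref{lem:compact} concludes the proof.
\end{proof}

\subsection{Lower derivatives and output feedback}
\label{sec:lower}

For $j\ge2$, half of the margin $\gamma-L$ is spent on tracking the highest derivative. The other half is used to correct the remaining errors slowly.

\begin{prp}\label{prop:lower}
Let $j\ge2$, $\eps\le1$, and $\Delta=\eps L/2$. Suppose that an $(L+\Delta)$-limited differentiator for $f^{(n)}$ starts at rest and has accuracy bound $\tilde C\ge1$. Then there is a $\gamma$-limited differentiator for $f^{(k)}$ that starts at rest and has accuracy bound $K\eps^{1-j}\tilde C^j$.
\end{prp}

\begin{proof}
Let $\tilde y$ be the output of the given differentiator. Let $y$ start at rest with $y^{(j-1)}=\tilde y+\zeta$, where $\zeta=0$ on $[0,1]$ and $|\dot\zeta|\le\Delta$. Then $|y^{(j)}|\le\gamma$. Define
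\[
X_i=y^{(i)}-f^{(k+i)}\quad(0\le i\le j-2),\qquad X_{j-1}=\zeta,\qquad \|X\|_T=\max_i\frac{|X_i|}{\Delta\,T^{j-i}} .
\]
The vector $X$ obeys a chain of $j$ integrators with input $\dot\zeta$, with the perturbation $\tilde y-f^{(n)}$ added to $\dot X_{j-2}$. Let $\hat X$ be obtained from $X$ by replacing $f^{(k+i)}$ with $z_{k+i}$.

By Hermite interpolation and scaling, there is $\varrho\in(0,1]$, depending only on $j$, with the following property. Any state with $\|X\|_T\le\varrho$ can be steered to zero in time $T$ along the unperturbed chain, with $|\dot\zeta|\le\Delta$. Put
\[
T_*(N)=2^j(4K_0+\tilde C)\,\frac{L\tau}{\varrho\Delta}\ \ge\ \tau .
\]
From $t=1$ on, proceed in phases. At the start of each, choose the least $T\ge T_*(N_0)$ with $\|\hat X\|_T\le\varrho$. Then apply, for the duration $T$, the input that would steer $\hat X$ to zero.

Let $N_0\le N\le\bar N$ and $T_*=T_*(N)$. Consider a phase during which \eqref{eq:z} and $|\tilde y-f^{(n)}|\le\tilde CL\tau$ hold, and put $T'=\max\{T,T_*\}$. In the norm $\|\cdot\|_{T'}$, three estimates apply:
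\begin{itemize}
\item the measurement error $\hat X-X$ is at most $K_0L\tau/(\Delta T')$;
\item the free motion during the phase amplifies states by a factor of at most $3$;
\item the perturbation contributes at most $\tilde CL\tau/(\Delta T')$.
\end{itemize}
At the end of the phase, therefore,
\[
\|\hat X\|_{T'}\le(4K_0+\tilde C)\frac{L\tau}{\Delta T'}\le2^{-j}\varrho,\qquad\text{and hence}\qquad\|\hat X\|_{T'/2}\le\varrho .
\]
The next duration is thus at most $\max\{T_*,T/2\}$.

As in the proof of Proposition~\ref{prop:top}, the first phase to which this applies has a starting time and a duration that are bounded in terms of $R$ and $\bar N$. After a bounded time, all durations are consequently at most $T_*$. In such a phase, $\|X\|_{T_*}\le2$ at the start, and the input and the perturbation each contribute at most one. So $\|X\|_{T_*}\le8$ throughout, and
\[
|y-f^{(k)}|\le8\Delta T_*^j\le K\eps^{1-j}\tilde C^jL\tau^j .
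\]
Lemma~\ref{lem:compact} concludes the proof.
\end{proof}

\subsection{Proof of the Main Theorem~\ref{thm:main}}
\label{sec:proof}

\textbf{Proof of Theorem~\ref{thm:main}a).} The lower bound is Proposition~\ref{prop:plane}. For $j=1$, the upper bound is Proposition~\ref{prop:top} with $\mu=1/2$. For $j\ge2$, apply that proposition with $\eps/2$ in place of $\eps$ to get $\tilde C\le K\eps^{-1/(2m)}$, and then use Proposition~\ref{prop:lower}.

\medskip\noindent
\textbf{Proof of Theorem~\ref{thm:main}b).} For fixed $\mu$, Proposition~\ref{prop:top} gives
\[
\limsup_{\eps\to0}\ \sup_{d}\ (2\eps)^{1/(2m)}C_n^d(\eps)\le\frac{(1+10\delta)\Lambda}{(1-\mu)^2},
\]
and the right-hand side tends to $\Lambda$ as $\mu\to0$. In Proposition~\ref{prop:sharp}a), $\beta\to L$ and $\gamma^2-L^2=(2\eps+\eps^2)L^2$. Hence $(2\eps)^{1/(2m)}M_*/(L\tau)\to\Lambda$ as $\eps\to0$. Both lower bounds follow, since $d_0$ does not depend on $\eps$.

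\medskip\noindent
\textbf{Proof of Theorem~\ref{thm:main}c).} The lower bound is Proposition~\ref{prop:sharp}b). The unit vector law with $y(0)=0$ is understood as a differential inclusion, whose right-hand side at $u=y$ is the ball of radius $\gamma$. This right-hand side is bounded, measurable in $t$, and the negative of a maximal monotone map of $y$. The solution thus exists and is unique, and it is causal.

Let $C>\gamma/\sqrt{\gamma^2-L^2}$ and $e=f-y$. Whenever $|e|>CN$, the angle between $e$ and $u-y=e+\eta$ is at most $\arcsin(1/C)$. Then
\[
\tfrac{\mathrm d}{\mathrm dt}|e|\le L-\gamma\sqrt{1-C^{-2}}<0 .
\]
Hence $|e|\le CN$ after a time that is bounded in terms of $R$ alone. \qed

\section{Conclusion}
\label{sec:conclusion}

For signals with Euclidean bounds, the accuracy of exact differentiators with unrestricted output hardly depends on the dimension. A limit on the output has a different effect. As the limit approaches the bound on the signal, noise is amplified in two or more dimensions by an additional power of the margin, which was determined for every order. For the highest derivative, the leading constant in high dimension is $1/\sin(\pi/(2m))$, and at least half of it is already incurred in the plane. For first-order plants, no causal controller has a better dimension-independent noise gain than unit vector control.

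Three constants are not determined here. The first is the exact value of $C_k^d$ for $k<m/2$ and $d\ge2$, which is only located within $7\%$. The second is the leading constant for limited outputs in a fixed dimension. The third is the leading constant for $j\ge2$, which includes output feedback of two or more integrators. In addition, the algorithms of Sections~\ref{sec:algorithm} and~\ref{sec:lower} are explicit for noise amplitudes above an arbitrarily small threshold, whereas their exact versions are obtained by compactness.

\end{document}
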